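# Sharp Convergence Conditions and Rates for Distributed Optimization with Nonlinear Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed optimization algorithms usually reconcile their local copies by linear averaging. Kao and Subramanian replaced this step of the NEXT algorithm by an arbitrary choice in a shrunk cube hull, and stated an asymptotic convergence theorem. We consider all schemes that stay in the hull, including the max and min operations left open in their work. For separable surrogates and closed schemes that commute with translation and scaling, NEXT converges on every instance if and only if the scheme reaches agreement on its own. A constant step size then gives an $O(1/t)$ rate for non-convex objectives and a linear rate for strongly convex ones. For non-separable surrogates, the earlier theorem fails as stated. We find the exact condition-number threshold for such surrogates, and a local safeguard that restores convergence for all of them. Finally, we prove that max consensus can be polynomially faster than optimally tuned linear consensus.

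**Keywords**: Network consensus, distributed optimization, gradient tracking, max consensus

## 1 Introduction

In a consensus problem, the nodes of a network exchange values until they agree. Distributed optimization interleaves this process with local descent. In gradient tracking methods such as NEXT [2], a separate variable estimates the average gradient, so there is no evident need to average the decision variable linearly. Kao and Subramanian [3] used this freedom to allow element-wise bi-Lipschitz transformations, and then any point of the *shrunk cube hull* of the neighbors' values. Their main results [3, Theorems 5 and 9] assert agreement and stationarity of limit points, without a rate. They leave open the max and min operations, the analogue for distributed gradient descent (DGD) with gradient tracking, and a worst-case explanation of the speed-up in their simulations.

For linear consensus the theory is much more complete. Linear rates are known with surrogates and constraints [15], and with time-varying row-stochastic matrices [8, 12]. The latter results use one matrix for all coordinates, with weights bounded below on every edge. They therefore cover neither the cube hull nor the max operation, although they allow more general trackers than we do. Exact worst-case rates for two linear gradient tracking methods were recently found in [16].

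A separate line of work concerns state-dependent averaging. Mathkar and Borkar [7] describe nonlinear gossip asymptotically through a limiting differential equation, and [17] studies state-dependent schemes that preserve the average. Without optimization, combinations of local maxima and minima appear in [13], and the convergence time of asynchronous midrange dynamics is analyzed in [1].

We ask which consensus schemes can be used in NEXT, with which surrogates, and at what rate. The answers are as follows.

- **Schemes and rates.** Theorem 4, our main result, gives constant-step rates for every scheme with a finite *consensus time*. This includes max, min, and the schemes of [3]. Theorem 6 characterizes the admissible schemes, and Corollary 5 settles the conjecture of [3] on DGD with gradient tracking.
- **Surrogates.** Example 7 disproves [3, Theorems 5 and 9] in their stated generality. Theorem 8 shows that our threshold for non-separable surrogates is exact. Theorem 9 recovers all surrogates and all convex constraint sets through a local test.
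- **Speed.** Theorem 10 shows that neither term of our step-size bound can be dropped. Theorem 11 separates max consensus from linear consensus.

Section 2 describes the model. Section 3 studies consensus schemes, first alone and then within optimization. Section 4 treats non-separable surrogates, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the appendices.

## 2 Models and Assumptions

### 2.1 Problem Setup

There are $n\ge2$ nodes on a connected undirected graph of diameter $D$. The set $Nb(i)$ consists of $i$ and its neighbors. Node $i$ knows $f_i$, and the goal is to minimize $f=\frac1n\sum_i f_i$ over $\mathcal K\subseteq\mathbb R^d$.

**Assumption A**

**(A1)** $\mathcal K$ is nonempty, closed and convex, and $f^*=\inf_{\mathcal K}f>-\infty$.

**(A2)** Each $\nabla f_i$ is $L$-Lipschitz on $\mathcal K$.

Let $\beta\le2L$ be a common Lipschitz constant of the maps $\nabla f_i-\nabla f$. We measure stationarity by
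$$G(x)=2L\Big(x-\Pi_{\mathcal K}\big(x-\tfrac1{2L}\nabla f(x)\big)\Big),\qquad R(x)^2=-4L\min_{w\in\mathcal K}\big\{\nabla f(x)^\top(w-x)+L\|w-x\|^2\big\}.$$
The minimum is attained at $w=x-G(x)/(2L)$, and the projection inequality gives $\|G\|\le R$. The map $G$ is $5L$-Lipschitz, $R$ is continuous, and both vanish exactly at stationary points. If $\mathcal K=\mathbb R^d$, then $\|G\|=R=\|\nabla f\|$.

For $\mu\in[0,L]$, the proximal Polyak–Łojasiewicz condition [4] is
$$R(x)^2\ge2\mu\,(f(x)-f^*)\qquad\text{for all }x\in\mathcal K.\tag{1}$$
It always holds with $\mu=0$. It also holds when $f$ is $\mu$-strongly convex: take $w=x+\frac{\mu}{2L}(x^*-x)$.

Gradients are tracked with a doubly stochastic matrix $W$ supported on the graph. With $J=\frac1n\mathbf 1\mathbf 1^\top$, we assume $\gamma=1-\|W-J\|_2>0$. Writing $\|\cdot\|_\infty$ for the largest absolute row sum, set
$$T=\min\{t\ge1:\|W^t-J\|_\infty\le\tfrac12\},\qquad V=1+\sum_{t=0}^{T-1}\|W^{t+1}-W^t\|_\infty .$$
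Call $W$ *lazy* if it is symmetric and $W_{ii}\ge\frac12$ for all $i$.

**Lemma 1.** *We have $T\le\lceil\gamma^{-1}\ln(2\sqrt n)\rceil$. If $W$ is lazy, then $V\le1+2(2+\ln n)(1+\ln T)$.*

*Proof.* See Appendix A. ∎

### 2.2 Blocks and Ensemble Vectors

Partition the coordinates into $B$ blocks and put $k=\min\{n,B\}$. Element-wise consensus corresponds to $B=d$, and consensus in the convex hull to $B=1$.

For an ensemble $X=(x_1,\dots,x_n)$ with blocks $X_b=(x_{1,b},\dots,x_{n,b})$, define the span $sp(X)=\max_{i,j}\|x_i-x_j\|$ and
$$s(X)^2=\sum_b sp(X_b)^2,\qquad \|X\|_\infty=\max_i\|x_i\|,\qquad \|X\|_\square^2=\sum_b\|X_b\|_\infty^2 .$$
Then $\|X\|_\infty\le\|X\|_\square\le\sqrt k\,\|X\|_\infty$. Matrices of size $n\times n$ act on the node index.

A *consensus scheme* $\mathcal S$ assigns to each ensemble $v$ a nonempty set of ensembles, such that every $w\in\mathcal S(v)$ has $w_i\in co\{v_1,\dots,v_n\}$ for all $i$.

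### 2.3 The NEXT Algorithm

For a surrogate $\tilde f_i(\cdot;x)$ of $f_i$, write
$$h_i(w;x)=\tfrac1n\big[\tilde f_i(w;x)-\tilde f_i(x;x)-\nabla f_i(x)^\top(w-x)\big].$$

**Assumption F**

**(F1)** $h_i(\cdot;x)$ is continuously differentiable and $m$-strongly convex on $\mathcal K$, with $0<m\le L$.

**(F2)** $\|\nabla h_i(w;x)\|\le L\|w-x\|$ for all $w,x\in\mathcal K$.

After enlarging $L$, these follow from the surrogate assumptions of [2], on which the proofs in [3] rely. The *linearized surrogate* is $h_i(w;x)=\frac L2\|w-x\|^2$.

**Algorithm 1 (NEXT with schemes $\mathcal S_1,\dots,\mathcal S_B$).** Start from $x_i[0]\in\mathcal K$ and $y_i[0]=\nabla f_i(x_i[0])$. With step sizes $\alpha_t\in(0,1]$, repeat:

1. $\tilde x_i[t]=\arg\min_{w\in\mathcal K}\{h_i(w;x_i[t])+y_i[t]^\top w\}$.
2. $z_i[t]=x_i[t]+\alpha_t(\tilde x_i[t]-x_i[t])$.
3. For each block $b$, choose any $X_b[t+1]\in\mathcal S_b(Z_b[t])$.
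4. $y_i[t+1]=\sum_jW_{ij}y_j[t]+\nabla f_i(x_i[t+1])-\nabla f_i(x_i[t])$.

The choices in Line 3 may depend on the whole history. In Section 3 we require the surrogates to be compatible with the blocks.

**Assumption C** (one of the following holds)

**(C1)** $\mathcal K=\prod_b\mathcal K_b$, and $h_i(w;x)=\sum_bh_{i,b}(w_b;x)$.

**(C2)** $\mathcal K=\mathbb R^d$, each $\nabla h_i(\cdot;x)$ is $M$-Lipschitz with $M\le L$, and $q\sqrt k<1$, where $q=\frac{M-m}{M+m}$.

Condition (C1) is automatic for $B=1$, and never requires the $f_i$ to be separable. It covers linearized surrogates on boxes, as in the simulations of [3]. Block surrogates were used with linear averaging in [11].

## 3 General Nonlinear Consensus Schemes

### 3.1 Consensus Times

**Definition 2.** A *trajectory* of $\mathcal S$ with inputs $u[t]$ is a sequence satisfying $v[t+1]\in\mathcal S(v[t]+u[t])$. The scheme is *agreeing* if $sp(v[t])\to0$ on every trajectory with zero inputs. Its *consensus time* is the least integer $\tau\ge1$ such that every trajectory satisfies
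$$sp(v[\tau])\le\tfrac12\,sp(v[0])+2\sum_{t<\tau}sp(u[t]).\tag{2}$$

For scalar blocks, let $\overline v_i$ and $\underline v_i$ be the maximum and minimum of $v$ over $Nb(i)$. Given $\Lambda\subseteq[0,1]$, the scheme $\mathcal S_\Lambda$ lets each node choose its own $\theta\in\Lambda$ and take $\theta\overline v_i+(1-\theta)\underline v_i$. With $\theta_\pm=(1\pm\delta)/2$, the $\delta$-shrunk cube hull is the case $\Lambda=[\theta_-,\theta_+]$.

**Theorem 3.** *On every connected graph of diameter $D$:*

*(a) The max and min schemes have $\tau\le D$.*

*(b) For $\delta\in(0,1)$, the schemes $\mathcal S_{[\theta_+,1]}$ and $\mathcal S_{[0,\theta_-]}$ have $\tau\le\lceil2D/\delta\rceil\lceil2/\delta\rceil$.*

*(c) For $\delta\in[0,1)$, the shrunk cube hull has $H_\delta/4\le\tau\le2H_\delta$, where*
$$H_\delta=\frac1{\theta_-}\sum_{j=0}^{N-1}(N-j)\Big(\frac{\theta_+}{\theta_-}\Big)^j,\qquad N=\lceil D/2\rceil .$$

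*Proof.* See Appendix B. ∎

The midrange scheme ($\delta=0$) thus has consensus time of order $D^2$, in line with [1]. For fixed $\delta>0$, the worst choices in the shrunk cube need time exponential in $D$. Either of the two outer slices removed by the shrinking needs only linear time.

Part (c) covers the other schemes of [3] as well. Suppose the weights are at least $\vartheta$ on $Nb(i)$, and $\varphi,\varphi^{-1}$ have Lipschitz constants $L_+,L_-$. Then the transformed mean lies in the shrunk cube with $\theta_-=\vartheta/(L_+L_-)$, as observed in [3, Appendix C]. For shrunk convex hulls one can take $\vartheta=(1-\delta)/n$ in every direction. This uses Minkowski's bound that the centroid of an $r$-dimensional convex body lies at least a fraction $1/(r+1)$ of the width from each supporting hyperplane.

### 3.2 Distributed Optimization with Finite Consensus Time

Define the error of the iterates by
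$$\mathrm{err}[t]=\max_i\|G(x_i[t])\|^2+L^2s(X[t])^2 .$$

**Theorem 4.** *Let Assumptions A, F and C hold, and let every $\mathcal S_b$ have consensus time at most $\tau$. Put*
$$\Theta=\sqrt k\,\Big(\tau V+\frac\beta LT\Big).$$
*There are $c,C>0$, depending only on $L/m$ and, under (C2), on $1-q\sqrt k$, such that every run of Algorithm 1 has the following properties.*

*(a) If $\sum_t\alpha_t=\infty$ and $\alpha_t\le c/\Theta$ for all large $t$, then $s(X[t])\to0$ and every limit point of the copies is stationary. If $\nabla f$ is bounded on $\mathcal K$, this remains true when $\tilde x_i[t]$ is replaced by a point of $\mathcal K$ within distance $\epsilon_t$, where $\sum_t\alpha_t\epsilon_t<\infty$.*

*(b) If $\alpha_t=\alpha\le c/\Theta$ and (1) holds, then with $\lambda=c\min\{\alpha\mu/L,\,1/T\}$,*
$$\sum_{t\ge0}(1+\lambda)^t\,\mathrm{err}[t]\le C\Big(\frac{L\Delta}\alpha+I_0\Big).\tag{3}$$
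*Here $\Delta$ is the maximum of $f-f^*$ on $\prod_bco(X_b[0])$, and $I_0=k(\tau V^2+T)\big(sp(Y[0])+Ls(X[0])\big)^2$. If $\mu>0$, all copies converge to one global minimizer at rate $O((1+\lambda)^{-t/2})$.*

*Proof.* See Appendix C. ∎

Take $\alpha=c/\Theta$. For non-convex objectives, (3) with $\mu=0$ gives
$$\min_{j<t}\mathrm{err}[j]=O\big((\Theta L\Delta+I_0)/t\big).$$
For $\mu>0$, $\kappa=L/\mu$ and lazy $W$, the time constant of the linear rate is
$$\frac1\lambda=\tilde O\Big(\sqrt k\,\Big[\kappa\tau+\frac{1+\beta/\mu}{\gamma}\Big]\Big),\tag{4}$$
where $\tilde O$ hides logarithms of $n$ and $1/\gamma$. The consensus time and the tracker's mixing time enter additively. For max and min consensus, $\tau$ may be replaced by $D$.

The next result proves the conjecture in [3, Sections 4.2 and 5.2], for a larger class of schemes. For matrices with uniformly positive edge weights and strongly convex objectives, linear convergence was already known [8, 12].

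**Corollary 5.** *Let $\mathcal K=\mathbb R^d$. Theorem 4 also holds, with absolute constants, for DGD with gradient tracking, in which Lines 1–3 are replaced by $X_b[t+1]\in\mathcal S_b(X_b[t])-\frac{\alpha_t}LY_b[t]$.*

*Proof.* See Appendix C.4. ∎

### 3.3 The Exact Class of Admissible Schemes

A scheme is *closed* if its graph is closed. It is *equivariant* if it commutes with positive scaling and with adding a common vector to all nodes.

**Theorem 6.** *For closed schemes $\mathcal S_1,\dots,\mathcal S_B$, the following are equivalent.*

*(i) Every $\mathcal S_b$ is agreeing.*

*(ii) Consider any instance satisfying Assumptions A, F and (C1), with $\mathcal K$ compact and with no interval of stationary values of $f$. In every run with $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, the copies asymptotically agree and their limit points are stationary.*

*If the schemes are also equivariant, these are equivalent to:*

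*(iii) Every $\mathcal S_b$ has finite consensus time, so that Theorem 4 applies.*

*Proof.* See Appendix D. ∎

No Lipschitz continuity, monotonicity or contraction rate is assumed. The condition on stationary values holds for every convex $f$, and Theorem 4 removes it for equivariant schemes.

## 4 Relaxation of Separability for Surrogates

### 4.1 A Counterexample and the Exact Threshold

Each node proposes a descent direction, but a vector assembled from coordinates of different proposals need not be one.

**Example 7.** Let $n=d=2$, $W=J$, $\mathcal K=[-2,2]^2$, and $f_1=f_2=\frac12\|x\|^2$. Take $h_i(w;x)=\frac12(w-x)^\top A_i^{-1}(w-x)$ with the positive definite matrices
$$A_1=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad A_2=\begin{pmatrix}5&-2\\-2&1\end{pmatrix}.$$
In each coordinate use the mean $\varphi^{-1}\big(\frac12\varphi(z_1)+\frac12\varphi(z_2)\big)$, where $\varphi(z)=2(z-1)$ for $z\ge1$ and $\varphi(z)=\frac23(z-1)$ for $z\le1$. This $\varphi$ is an increasing bi-Lipschitz bijection of $[-2,2]$.

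Start both nodes at $(1,1)$. Then $y_i=(1,1)$, $z_1=(1+\alpha_t,1-3\alpha_t)$ and $z_2=(1-3\alpha_t,1+\alpha_t)$. The transformed values in each coordinate are $\pm2\alpha_t$, so both nodes return to $(1,1)$. For any step sizes they remain forever at this non-stationary point.

All hypotheses of [3, Theorem 5] hold here. So do those of [3, Theorem 9], since the midpoint of a segment lies in each of its shrunk hulls. The proofs there establish agreement, but the descent argument imported from [2] also needs the consensus step to preserve the average.

For $k\ge2$, the inequality in (C2) reads $M/m<(\sqrt k+1)/(\sqrt k-1)$. It cannot be weakened.

**Theorem 8.** *Let $B=d$ and $q\sqrt k\ge1$. On the complete graph with $f_i=\frac12\|x\|^2$ and $\mathcal K=\mathbb R^d$, there are quadratic $h_i$ with Hessian spectra in $[m,M]$ and a common initial point such that NEXT with max consensus has $\|x_i[t]\|\ge1$ for all $t$, whatever the step sizes.*

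*Proof.* See Appendix F.1. ∎

### 4.2 A Gradient-Oriented Safeguard

Aligning the consensus step with the negative gradient was proposed in [3] to gain speed. A weak form of this idea makes Assumption C unnecessary. We only ask that the chosen point be feasible and, in the local linear model, no worse than the worst neighboring proposal:
$$x_i[t+1]\in\mathcal K,\qquad y_i[t]^\top x_i[t+1]\le\max_{j\in Nb(i)}y_i[t]^\top z_j[t].\tag{5}$$

**Theorem 9.** *Let Assumptions A and F hold, and let the schemes have consensus time at most $\tau$. There is $\bar\alpha>0$, depending only on $L/m$, $k$, $\tau$ and $W$, such that the following holds for every run satisfying (5).*

*If $\sum_t\alpha_t=\infty$ and eventually $\alpha_t\le\bar\alpha$, the copies asymptotically agree and their limit points are stationary. For a constant step $\alpha\le\bar\alpha$, we have $\sum_t\mathrm{err}[t]<\infty$, and $\mathrm{err}[t]$ decays geometrically if (1) holds with $\mu>0$.*

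*Proof.* See Appendix E. ∎

Any scheme of [3] can be safeguarded in this way. When its preferred point violates (5), a node takes the uniform average over $Nb(i)$ instead. That point satisfies (5) and lies in the shrunk cube with $\delta=1-2/n$, so the consensus time remains finite.

## 5 Step-Size Limits and Worst-Case Speed-up

In this section $\mathcal K=\mathbb R^d$, the surrogates are linearized, and the step is a constant $\alpha>0$.

### 5.1 Necessity of the Step-Size Bound

**Theorem 10.** *Each of the following families contains quadratic instances, with $f$ strongly convex, on which NEXT diverges for every $\alpha\ge24/\Theta$:*

*(a) max consensus with $\tau=1$, any $k\ge1$, and any $\gamma,\beta$ with $0<\gamma L\le\beta\le L/2$;*

*(b) $k=T=1$, and a scheme with consensus time at most $\tau$, for any integer $\tau\ge3$.*

*Proof.* See Appendix F.2. ∎

Thus both $\tau$ and $\sqrt k\,\beta T/L$ are needed in $\Theta$, including the factor $\sqrt k$ in the second term.

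### 5.2 Application: Max Consensus versus Linear Consensus

Consider strongly convex problems with similar curvatures, $\beta\le\mu$. The local minimizers may be arbitrarily far apart. By (4), max consensus with lazy $W$ has time constant $\tilde O(\sqrt k(\kappa D+1/\gamma))$ on this entire class. Linear consensus obeys the following bound, which we obtain by the modal decomposition also used in [16].

**Theorem 11.** *Let $W$ be symmetric with second largest eigenvalue $1-\gamma_2\in[\frac12,1)$, and let $\kappa\ge4$. There is a strongly convex instance with $d=2$, $\beta=0$ and $x^*=0$, and an initial point, such that for every $\alpha>0$ the original update $X[t+1]=WZ[t]$ gives*
$$\limsup_{t\to\infty}\|X[t]\|_\infty^{1/t}\ge1-2\gamma_2/\sqrt\kappa .$$

*Proof.* See Appendix F.3. ∎

For example, take the star with $n\ge4$ nodes, $d=2$ and $\kappa=n$. Edge weights $1/(2n)$ give a lazy $W$ with $\gamma=1/(2n)$. By Theorem 4 and Lemma 1, max consensus has time constant $O(n\log^2n)$.

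For any symmetric $W$ on the star, some leaf $j$ has edge weight at most $1/(n-1)$. The Rayleigh quotient of $I-W$ at $e_j-\mathbf 1/n$ then gives $\gamma_2\le n/(n-1)^2$. Hence the original NEXT has worst-case time constant $\Omega(n^{3/2})$, for all symmetric weights and all constant steps.

This comparison is between consensus steps within NEXT, which is the question raised in [3]. Other algorithms, such as NIDS [6], also decouple $\kappa$ from $1/\gamma$. We do not claim an advantage over all distributed methods.

## 6 Conclusion and Future Directions

For closed equivariant schemes and compatible surrogates, agreement of the scheme alone is necessary and sufficient for NEXT to converge, and it already implies constant-step rates. Non-separable surrogates are safe below an exact threshold, and all of them are safe under the test (5). Max consensus can improve the worst-case rate by a polynomial factor.

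Two questions remain. We do not know whether the factor $\sqrt k\,V$ multiplying $\tau$ in $\Theta$ is necessary. We also do not know whether the condition on stationary values in Theorem 6 can be removed without equivariance.

## References

[1] G. Amir, F. Nazarov, Y. Peres. Convergence rate of $\ell^p$-energy minimization on graphs: sharp polynomial bounds and a phase transition at $p=3$. arXiv:2508.19411.

[2] P. Di Lorenzo, G. Scutari. NEXT: In-network nonconvex optimization. *IEEE Trans. Signal Inf. Process. Netw.*, 2016.

[3] H. Kao, V. Subramanian. Nonlinear consensus for distributed optimization. arXiv:2303.06792.

[4] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

[5] A. Kolmogoroff. Zur Theorie der Markoffschen Ketten. *Math. Ann.*, 1936.

[6] Z. Li, W. Shi, M. Yan. A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates. *IEEE Trans. Signal Process.*, 2019.

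[7] A. S. Mathkar, V. S. Borkar. Nonlinear gossip. *SIAM J. Control Optim.*, 2016.

[8] A. Nedić, D. T. A. Nguyen, D. T. Nguyen. AB/Push-Pull method for distributed optimization in time-varying directed networks. arXiv:2209.06974.

[9] A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 2017.

[10] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[11] I. Notarnicola, Y. Sun, G. Scutari, G. Notarstefano. Distributed big-data optimization via block-iterative convexification and averaging. arXiv:1805.00658.

[12] F. Saadatniaki, R. Xin, U. A. Khan. Optimization over time-varying directed graphs with row and column-stochastic matrices. arXiv:1810.07393.

[13] G. Shi, K. H. Johansson. Finite-time and asymptotic convergence of distributed averaging and maximizing algorithms. arXiv:1205.1733.

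[14] E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton, 1970.

[15] Y. Sun, A. Daneshmand, G. Scutari. Distributed optimization based on gradient-tracking revisited: enhancing convergence rate via surrogation. arXiv:1905.02637.

[16] Q. Tian, L. Chai, J. Xu. Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601.

[17] A. Verma, M. M. Vasconcelos, U. Mitra, B. Touri. Maximal dissent: a state-dependent way to agree in distributed convex optimization. arXiv:2205.00647.

# Appendices

## A Proof of Lemma 1

The first claim follows from $\|W^t-J\|_\infty\le\sqrt n(1-\gamma)^t$.

For the second we use complex interpolation, in the manner of Stein [14]. Fix $i$, $t\ge1$ and $u\in[-1,1]^n$, and define
$$\phi(z)=e_i^\top\big(I-(1+\tanh z)(I-W)\big)^tu,\qquad|\operatorname{Im}z|\le\pi/4 .$$
For real $z$ the matrix is stochastic by laziness, so $|\phi(z)|\le1$. On the whole strip $|\tanh z|\le1$. The matrix is normal, with eigenvalues $1-\theta-\theta\tanh z$ for $\theta\in[0,1]$, so $|\phi(z)|\le\sqrt n$.

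The three-lines theorem gives $|\phi(z)|\le n^{2|\operatorname{Im}z|/\pi}$. This is at most $e$ on the circle of radius $\pi/(2(2+\ln n))$ about $0$. Cauchy's estimate yields $|\phi'(0)|\le2(2+\ln n)$. Since $\phi'(0)=t\,e_i^\top(W^t-W^{t-1})u$, we get $\|W^t-W^{t-1}\|_\infty\le2(2+\ln n)/t$. Summing over $1\le t\le T$ finishes the proof. ∎

## B Proof of Theorem 3

Let $\zeta_t$ be the walk on $\{0,1,\dots\}$ that moves from $j$ to $(j-1)_+$ with probability $\theta_+$, and to $j+1$ with probability $\theta_-$. Walks driven by the same coin flips preserve their order.

Fix a node $a$, and let $\ell_t(j)$ be the minimum of $v[t]$ on the ball of radius $j$ about $a$. If the inputs are nonnegative and the nodes of this ball use $\theta\ge\theta_+$, then
$$\ell_{t+1}(j)\ge\theta_+\ell_t((j-1)_+)+\theta_-\ell_t(j+1).\tag{6}$$
Indeed, the neighborhood of each such node meets the ball of radius $(j-1)_+$ and lies in the ball of radius $j+1$.

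**Parts (a) and (b).** By symmetry, consider the upper schemes. After translations, $\min_iu_i[t]=0$ and $\min_iv_i[0]=0$. Let $a$ attain the maximum $S=sp(v[0])$. All values at time $t$ are at most $S+\sum_{j<t}sp(u[j])$. By (6), they are at least $S\,\mathbb P_D(\zeta_t=0)$. Taking $\theta_+=1$ and $t=D$ proves (a).

For $\delta\in(0,1)$, the stationary probability of $0$ is $1-\theta_-/\theta_+\ge\delta$. By order preservation, $\mathbb P_0(\zeta_t=0)\ge\delta$ for all $t$. The expected time to reach $0$ from $D$ is $D/\delta$. Markov's inequality and the strong Markov property therefore give $\mathbb P_D(\zeta_t=0)\ge\delta/2$ at $t=\lceil2D/\delta\rceil$. Each window of this length contracts the span by $1-\delta/2$, apart from the inputs. Using $\lceil2/\delta\rceil$ windows proves (b).

**Part (c).** Let $\sigma$ be the hitting time of $N$. The expected time $t_j$ to go from $j$ to $j+1$ satisfies $t_0=1/\theta_-$ and $t_j=(1+\theta_+t_{j-1})/\theta_-$. Hence $\mathbb E_0\sigma=H_\delta$.

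For the upper bound we adapt the modulus-of-continuity argument of [1]. For $0\le j\le N$, let $o_t(j)$ be the largest value of $v_i[t]-v_{i'}[t]$ over pairs at distance at most $2j$. With $z=v[t]+u[t]$,
$$v_i[t+1]-v_{i'}[t+1]\le\theta_+(\overline z_i-\underline z_{i'})+\theta_-(\underline z_i-\overline z_{i'}).$$
For $j\ge1$, all pairs in $Nb(i)\times Nb(i')$ are within distance $2j+2$, and some pair is within distance $2j-2$. Thus
$$o_{t+1}(j)\le\theta_+o_t(\min\{j+1,N\})+\theta_-o_t(j-1)+sp(u[t]).$$
Since $o_t(0)=0$, induction gives
$$o_t(j)\le\mathbb P_{N-j}(\sigma>t)\,sp(v[0])+\sum_{t'<t}sp(u[t']).$$
Take $j=N$ and $t=\lfloor2H_\delta\rfloor$, and apply Markov's inequality.

For the lower bound, take $a,a'$ at distance $D$. Their balls of radius $N-1$ are disjoint. Start with value $1$ on the first ball and $0$ elsewhere, and use zero inputs. Let the first ball use $\theta_+$ and all other nodes use $\theta_-$. Applying (6) for $j<N$ to $v$ around $a$ and to $1-v$ around $a'$ gives
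$$sp(v[t])\ge1-2\mathbb P_0(\sigma\le t).$$
From any state below $N$, the walk hits $N$ within $t$ steps with probability at least $\mathbb P_0(\sigma\le t)$. Hence $\mathbb P_0(\sigma\le t)\le t/H_\delta$, and (2) forces $\tau\ge H_\delta/4$. ∎

## C Proof of Theorem 4

The plan is to find a reference point that the consensus step does not move, prove descent at that point, and close the error bounds by a small-gain argument as in [9]. Implicit constants in $\lesssim$ depend only on the quantities allowed in the theorem.

The only property of $Y[0]$ that we use is $\sum_iy_i=\sum_i\nabla f_i(x_i)$, which Line 4 preserves. Restarting at a later time if necessary, we may assume $\alpha_t\le\bar\alpha:=c/\Theta$ for all $t$. Note that $\Theta\ge\tau\ge1$.

### C.1 The Reference Point and Its Descent

Fix a run. In each block, $X_b[t+1]=A_b[t]Z_b[t]$ for some row-stochastic matrix $A_b[t]$. There are probability vectors satisfying
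$$\pi_b[t]^\top=\pi_b[t+1]^\top A_b[t]\qquad(t\ge0).$$
To obtain them, solve backwards from a finite horizon, and take a diagonal subsequence as the horizon grows. These are Kolmogorov's absolute probabilities [5], used for linear schemes in [8, 12]. We need neither uniqueness nor a lower bound on their entries.

Let $p_i=\tilde x_i-x_i$, with ensemble $P$. Define $\hat x_b[t]=\sum_i\pi_{b,i}[t]x_{i,b}[t]$ and $\hat p_b[t]=\sum_i\pi_{b,i}[t]p_{i,b}[t]$. By Assumption C, all copies and $\hat x[t]$ lie in $\mathcal K$. Moreover,
$$\hat x[t+1]=\hat x[t]+\alpha_t\hat p[t].$$
Write $g_t=\nabla f(\hat x[t])$ and
$$r_t=R(\hat x[t]),\quad s_t=s(X[t]),\quad\nu_t=\|P[t]\|_\square,\quad\eta_t=\|Y[t]-\mathbf 1g_t\|_\square,\quad E_t=\eta_t+Ls_t .$$
Then $\|\hat p[t]\|\le\nu_t$ and $\|X[t]-\mathbf 1\hat x[t]\|_\square\le s_t$.

**Lemma 12.** *There are constants $c_1,C_1>0$ such that*
$$L\nu_t\lesssim r_t+E_t,\qquad L\,g_t^\top\hat p[t]\le-2c_1r_t^2+C_1E_t^2 .$$

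*Proof under (C1).* Work in one block and omit $t$ and $b$. Let $G$ be this block of $G(\hat x)$. Put $w=\hat x-G/(2L)$, $\eta=\max_i\|y_i-g\|$ and $s=sp(X_b)$. Normalize $h_i(x_i)=0$. Assumption F holds block by block, so the minimality of $\tilde x_i$ gives
$$y_i^\top p_i+\tfrac m2\|p_i\|^2\le y_i^\top(w-x_i)+\tfrac L2\|w-x_i\|^2 .$$
Replacing $y_i$ by $g$ and using Young's inequality twice yields
$$g^\top p_i\le g^\top(w-x_i)+L\|w-x_i\|^2+\eta^2/m .$$
Averaging with the weights $\pi_{b,i}$ gives
$$g^\top\hat p\le g^\top(w-\hat x)+L\|w-\hat x\|^2+Ls^2+\eta^2/m .$$
The first two terms on the right sum over blocks to $-r_t^2/(4L)$. This proves the second claim.

For the first claim, add the optimality conditions
$$(\nabla h_i(\tilde x_i)+y_i)^\top(w-\tilde x_i)\ge0,\qquad(G-g)^\top(w-\tilde x_i)\ge0 .$$
With $a=w-x_i$ and $\xi=y_i-g+G$, we obtain
$$m\|p_i\|^2\le(L\|a\|+\|\xi\|)\|p_i\|+\|\xi\|\|a\| .$$
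Hence $L\|p_i\|\lesssim L\|a\|+\|\xi\|\lesssim\|G\|+\eta+Ls$. Maximize over $i$, square, and sum over blocks.

*Proof under (C2).* Now $\nabla h_i(\tilde x_i)=-y_i$ and $\nabla h_i(x_i)=0$. The standard inequality for $m$-strongly convex, $M$-smooth functions [10, Theorem 2.1.12] reads
$$-(m+M)\,y_i^\top p_i\ge mM\|p_i\|^2+\|y_i\|^2 .$$
Completing the square gives $\|p_i+\sigma y_i\|\le q\sigma\|y_i\|$, where $\sigma=\frac{m+M}{2mM}\in[\frac1L,\frac1m]$. Since $\|Y\|_\infty\le r_t+\eta_t$,
$$\|P+\sigma\mathbf 1g_t\|_\square\le q\sqrt k\,\sigma r_t+2\sigma\eta_t .$$
Thus $\nu_t\le2\sigma(r_t+\eta_t)$ and $g_t^\top\hat p\le-\sigma(1-q\sqrt k)r_t^2+2\sigma r_t\eta_t$. Young's inequality completes the proof. ∎

Let $\Phi_t=L(f(\hat x[t])-f^*)\ge0$. Smoothness gives $\Phi_{t+1}\le\Phi_t+\alpha_tLg_t^\top\hat p[t]+\frac12\alpha_t^2L^2\nu_t^2$. For $\alpha_t$ below a constant, Lemma 12 therefore implies
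$$\Phi_{t+1}\le\Phi_t-c_1\alpha_tr_t^2+C_2\alpha_tE_t^2 .\tag{7}$$

### C.2 Consensus and Tracking Errors

Every scheme satisfies $sp(v[t+1])\le sp(v[t])+sp(u[t])$. Apply (2) to consecutive windows going backwards from $t$, and use this one-step bound on the remaining initial segment. Minkowski's inequality over the blocks gives
$$s_t\le2^{-\lfloor t/\tau\rfloor}s_0+4\sum_{j<t}2^{-\lfloor(t-1-j)/\tau\rfloor}\alpha_j\nu_j .\tag{8}$$

For the tracker, we separate disagreement from heterogeneity. Set
$$Q_i[t]=\nabla f_i(x_i[t])-\nabla f_i(\hat x[t]),\qquad\Psi_i[t]=\nabla f_i(\hat x[t])-g_t,\qquad\tilde Y[t]=Y[t]-\mathbf 1g_t-Q[t].$$
Then $J\tilde Y=J\Psi=0$, and Line 4 becomes
$$\tilde Y[t+1]=W\tilde Y[t]+(W-I)Q[t]+\Psi[t+1]-\Psi[t].$$
We have $\|Q[t]\|_\infty\le Ls_t$ and $\|\tilde Y[0]\|_\infty\le sp(Y[0])+2Ls_0$. Put $a_t=\|W^t-J\|_\infty$ and $b_t=\|W^t(W-I)\|_\infty$. Unrolling the recursion gives
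$$\frac{\eta_t}{\sqrt k}\le Ls_t+a_t\|\tilde Y[0]\|_\infty+\sum_{j<t}\Big(b_{t-1-j}Ls_j+a_{t-1-j}\beta\|\hat x[j+1]-\hat x[j]\|\Big).\tag{9}$$
Disagreement passes through $b_t$ rather than $a_t$. This is why the product $\tau T$ does not appear in $\Theta$.

For $t=jT+t'$ with $0\le t'<T$, factoring out $(W^T-J)^j$ gives $a_t\le2^{1-j}$ and $b_t\le2^{-j}b_{t'}$. Hence, if $\omega\ge1$ and $\omega^{\max\{\tau,T\}}\le\frac32$,
$$\sum_t\omega^t2^{-\lfloor t/\tau\rfloor}\le6\tau,\qquad\sum_t\omega^ta_t\le12T,\qquad\sum_t\omega^tb_t\le6V .$$
Fix a finite horizon $t_1$ and write $|u|_\omega^2=\sum_{t\le t_1}\omega^tu_t^2$. Young's convolution inequality, applied to (8) and (9), gives
$$|s|_\omega\lesssim\sqrt\tau\,s_0+\tau|\alpha\nu|_\omega,\qquad|E|_\omega\lesssim\sqrt{I_0}+\Theta L|\alpha\nu|_\omega .$$
By Lemma 12, $L|\alpha\nu|_\omega\lesssim|\alpha r|_\omega+\bar\alpha|E|_\omega$. For small $c$ the last term can be absorbed, so
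$$|E|_\omega^2\lesssim I_0+\Theta^2|\alpha r|_\omega^2 .\tag{10}$$

### C.3 Completing the Proof

**Part (b).** Take $\omega=1+\lambda$. This is admissible for small $c$, because $\lambda T\le c$ and $\lambda\tau\le c^2$. By (1) and (7),
$$\Phi_{t+1}\le(1-c_1\alpha\mu/L)\Phi_t-\tfrac{c_1}2\alpha r_t^2+C_2\alpha E_t^2 .$$
For $c\le c_1$ we have $\omega(1-c_1\alpha\mu/L)\le1$. Multiply by $\omega^{t+1}$, sum, and use (10):
$$|r|_\omega^2\lesssim\Phi_0/\alpha+|E|_\omega^2\lesssim L\Delta/\alpha+I_0+c^2|r|_\omega^2 .$$
For small $c$, it follows that $|r|_\omega^2+|E|_\omega^2\lesssim L\Delta/\alpha+I_0$, uniformly in $t_1$. Since $G$ is $5L$-Lipschitz, $\mathrm{err}[t]\lesssim r_t^2+E_t^2$, which proves (3).

If $\mu>0$, then $\nu_t$ and $s_t$ are $O(\omega^{-t/2})$. So $\hat x[t]$ and all copies converge at this rate to a point where $R=0$. By (1), this point is a global minimizer.

**Part (a).** Take $\omega=1$. From (7) and (10),
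$$\sum_{t\le t_1}\alpha_tr_t^2\lesssim\Phi_0+\bar\alpha I_0+c^2\sum_{t\le t_1}\alpha_tr_t^2 .$$
Thus $\sum_t\alpha_tr_t^2<\infty$, and (10) gives $E_t\to0$. In particular $s_t\to0$, and the copies have the same limit points as $\hat x[t]$.

A consensus step cannot increase $\|X-\mathbf 1x\|_\square$ for any fixed $x$. Therefore
$$\|\hat x[t']-\hat x[t]\|\le s_t+\sum_{t\le j<t'}\alpha_j\nu_j\qquad(t'>t).\tag{11}$$
Suppose a limit point $x^\circ$ has $R(x^\circ)>0$. Choose a closed ball of radius $\rho$ about it on which $R$ is bounded away from zero. Let $\mathcal T$ be the set of times at which $\hat x[t]$ is in the ball. Then $\sum_{t\in\mathcal T}\alpha_t<\infty$, and $\nu_t$ is bounded on $\mathcal T$ by Lemma 12. We can therefore choose $t$ with
$$\|\hat x[t]-x^\circ\|+s_t+\sum_{j\in\mathcal T,\,j\ge t}\alpha_j\nu_j<\rho .$$
By (11) and induction, all later times belong to $\mathcal T$. This contradicts $\sum_t\alpha_t=\infty$.

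For inexact solutions, put $\varepsilon_t=\sqrt k\,\alpha_t\epsilon_t$, which is summable. The bound $\alpha_t\nu_t$ on the inputs and on the movement of $\hat x$ becomes $\alpha_t\nu_t+\varepsilon_t$. This adds a finite constant to (10) and a vanishing tail to (11). Since $\nabla f$ is bounded, it adds a summable term $O(\varepsilon_t+\varepsilon_t^2)$ to (7). The same argument then applies. ∎

### C.4 Proof of Corollary 5

Put $P=-Y/L$, so that $X_b[t+1]=A_b[t]X_b[t]+\alpha_tP_b[t]$. Define $\hat x$ as before, and define $\hat p[t]$ with the weights $\pi_b[t+1]$. Again $\hat x[t+1]=\hat x[t]+\alpha_t\hat p[t]$. The proof of Lemma 12 under (C2), with $q=0$, is valid for arbitrary weights.

In each block, $O[t]=X[t+1]-\alpha_tP[t]$ is a trajectory with inputs $\alpha_tP[t]$. Also $s(O[0])\le s_0$ and $s_{t+1}\le s(O[t])+2\alpha_t\nu_t$. Applying (8) to $O$ therefore gives the same bound on $|s|_\omega$. Inequalities (9) and (11) are unchanged, and so is the rest of the proof. ∎

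## D Proof of Theorem 6

We use one compactness observation twice. Suppose a closed scheme has trajectory segments of lengths tending to infinity, lying in a fixed bounded set, with spans at least $\epsilon>0$ and inputs tending uniformly to zero. A diagonal limit is then an infinite trajectory with zero inputs and spans at least $\epsilon$. So the scheme is not agreeing.

**(ii) ⇒ (i).** Take $f_i=0$, linearized surrogates, and a large product of balls as $\mathcal K$. Then $Y=0$ and $Z=X$, so the runs are the trajectories with zero inputs.

**(i) ⇒ (ii).** By compactness $\nu_t$ is bounded, so the inputs tend to zero. Suppose some block has span at least $2\epsilon$ infinitely often. The span grows only through the inputs, so arbitrarily long windows preceding these times have span at least $\epsilon$. This contradicts the observation, and hence $s_t\to0$.

Neither (9) nor (7) used a finite consensus time. Thus $E_t\to0$, and (7) holds for all large $t$.

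Suppose $f(\hat x[t])$ does not converge. Choose a non-stationary value $\ell$ strictly between its lower and upper limits. By compactness, there is $\epsilon>0$ such that $R\ge\epsilon$ wherever $|f-\ell|\le\epsilon$. For large $t$, the value $f(\hat x[t])$ changes by at most $\epsilon$ per step, and by (7) it decreases inside this band. It therefore cannot cross $\ell$ upwards, a contradiction. So $\Phi_t$ converges.

Now suppose a limit point is not stationary. In a small ball about it, (7) gives $\Phi_t-\Phi_{t+1}\ge\epsilon'\alpha_t$ for large $t$ and some $\epsilon'>0$. The sequence cannot stay in the ball, since $\sum_t\alpha_t=\infty$. It therefore travels infinitely often from the ball of half the radius to the exterior. Its steps are $O(\alpha_t)$, so each trip lowers $\Phi$ by a fixed amount. This contradicts the convergence of $\Phi_t$.

**(i) ⇔ (iii) for equivariant schemes.** Iterating (2) proves (iii) ⇒ (i).

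Conversely, suppose that for every $j$ some trajectory violates (2) with $\tau=j^2$. Let $U$ be the sum of its input spans. Then
$$\tfrac12sp(v[0])+2U<sp(v[j^2])\le sp(v[0])+U .$$
We may scale so that $sp(v[0])=1$, and then $U<\frac12$. It follows that $\frac12<sp(v[t])\le\frac32$ for all $t\le j^2$.

One of the $j$ consecutive windows of length $j$ has total input span at most $1/(2j)$. By translations, arrange that node 1 has zero input throughout this window and zero value at its start. These windows are uniformly bounded and their inputs tend to zero. By the observation, the scheme is not agreeing. ∎

## E Proof of Theorem 9

Here constants may also depend on $k$, $\tau$ and $W$. Let $j(i)$ attain the maximum in (5), and let $A[t]$ be the stochastic matrix with $A_{i,j(i)}[t]=1$. Use its absolute probabilities $\pi[t]$ in all blocks to define $\hat x$ and $\hat p$. Then $\hat x[t]\in co(X[t])\subseteq\mathcal K$, and
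$$\hat x[t+1]=\hat x[t]+\alpha_t\hat p[t]+\sum_i\pi_i[t+1]\,\xi_i,\qquad\xi_i=x_i[t+1]-z_{j(i)}[t].$$
The hull property gives $\|\xi_i\|\le s(Z[t])\le s_t+2\alpha_t\nu_t$. By (5), $y_i[t]^\top\xi_i\le0$, so $g_t^\top\xi_i\le\eta_t(s_t+2\alpha_t\nu_t)$.

The weights are now common to all blocks. We can therefore apply Lemma 12 with the one-block partition, for which (C1) is automatic. By equivalence of the norms, it also holds for our $\nu_t$ and $E_t$. Smoothness and Young's inequality then give, for small $\alpha_t$,
$$\Phi_{t+1}\le\Phi_t-c_1\alpha_tr_t^2+C_3E_t^2 .\tag{12}$$
Inequalities (8), (9) and (11) remain valid, and $\|\hat x[t+1]-\hat x[t]\|\le s_t+3\alpha_t\nu_t$. As in Appendix C.2, for small $\bar\alpha$,
$$|E|_\omega^2\lesssim I_0+|\alpha r|_\omega^2\le I_0+\bar\alpha\,|\sqrt\alpha\,r|_\omega^2 .$$
Take $\omega=1$, or $\omega=1+c\min\{\alpha\mu/L,1/T\}$ for a constant step under (1). Summing (12) as in Appendix C.3 gives
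$$|\sqrt\alpha\,r|_\omega^2\lesssim\Phi_0+I_0+\bar\alpha\,|\sqrt\alpha\,r|_\omega^2 .$$
For small $\bar\alpha$, both $\sum_t\omega^t\alpha_tr_t^2$ and $\sum_t\omega^tE_t^2$ are therefore finite. The rates follow from $\mathrm{err}[t]\lesssim r_t^2+E_t^2$. Stationarity of limit points follows from (11) as before. ∎

## F Proofs of the Lower Bounds

In F.1 and F.2(a), let $u=k^{-1/2}(e_1+\dots+e_k)$. For $i\le k$, let $S_i$ be a symmetric orthogonal matrix with $S_iu=e_i$, namely a Householder reflection or the identity.

### F.1 Proof of Theorem 8

Set $S_i=S_1$ for $i>k$, and $\sigma=\frac{m+M}{2mM}$. Let the inverse Hessian of $h_i$ be $\sigma(I-qS_i)$, whose eigenvalues lie in $\{1/M,1/m\}$. Start all nodes at $u$.

If all copies and trackers equal $\rho u$ with $\rho>0$, then $z_i=\rho u-\alpha_t\sigma\rho(u-qS_iu)$. The element-wise maximum is
$$\rho\big(1+\alpha_t\sigma(q\sqrt k-1)\big)u .$$
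Line 4 makes all trackers equal to this point as well. Thus $\rho$ starts at $1$ and never decreases. ∎

### F.2 Proof of Theorem 10

Put $a=\alpha/L$.

**(a)** Let $B=d=k$. Take the complete graph on $2k$ nodes labeled $\pm i$, with
$$W=(1-\gamma)I+\gamma J,\qquad f_{\pm i}(x)=\tfrac\beta2x^\top\big(\tfrac14I\pm S_i\big)x .$$
Then $\tau=1$, $V\le3$ and $T\le3/\gamma$, so $\Theta\le6\sqrt k\beta/(\gamma L)$. Hence $\alpha\ge24/\Theta$ implies $a\beta\sqrt k\ge4\gamma$.

Start all nodes at $u$. By induction, all copies equal $\rho_tu$ and $y_{\pm i}[t]=\beta(\rho_tu/4\pm\varepsilon_te_i)$, where $\rho_0=\varepsilon_0=1$ and
$$\rho_{t+1}-\rho_t=a\beta\big(\sqrt k|\varepsilon_t|-\rho_t/4\big),\qquad\varepsilon_{t+1}=(1-\gamma)\varepsilon_t+\rho_{t+1}-\rho_t .$$
If $\varepsilon_t\ge\rho_t/2>0$, then $\rho_{t+1}-\rho_t\ge a\beta\sqrt k\,\varepsilon_t/2\ge2\gamma\varepsilon_t$. This gives both $\varepsilon_{t+1}\ge\rho_{t+1}/2$ and $\rho_{t+1}\ge(1+\gamma)\rho_t$. So the iterates diverge.

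**(b)** Take $n=3$, $d=1$, $W=J$, $f_1=f_2=-x^2/2$ and $f_3=3x^2/2$, so that $L=3$ and $\beta=8/3$. Use the scheme $v\mapsto(1-\frac1\tau)\Sigma v+\frac1\tau Jv$, where $\Sigma$ swaps the first two nodes. It multiplies spans by $1-1/\tau$, so its consensus time is at most $\tau$. Also $\Theta\le4\tau$, so $\alpha\ge24/\Theta$ implies $a\ge2/\tau$.

Starting from $(1,-1,0)$, we get $X[t]=\rho_t(1,-1,0)$, where $\rho_{-1}=0$, $\rho_0=1$ and
$$\rho_{t+1}=-(1-1/\tau)\big(\rho_t+a(\rho_t-\rho_{t-1})\big).$$
The signs alternate, so $|\rho_{t+1}|\ge(1-1/\tau)(1+2/\tau)|\rho_t|$. The factor exceeds $1$ for $\tau\ge3$. ∎

### F.3 Proof of Theorem 11

Let every $f_i(x)=\frac12x^\top\operatorname{diag}(\mu,L)\,x$. Initialize the first coordinate at $\mathbf 1$, and the second at an eigenvector of $W$ with eigenvalue $\ell=1-\gamma_2$. Put $a=\alpha/L$ and $\varsigma=2\gamma_2/\sqrt\kappa\le\gamma_2$.

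The first coordinate equals $(1-a\mu)^t\mathbf 1$. This proves the claim when $a\mu\le\varsigma$.

Otherwise, $b:=aL\ell>\kappa\varsigma/2$. The amplitudes in the second coordinate satisfy
$$x_{t+1}=\ell(x_t-ay_t),\qquad y_{t+1}=\ell y_t+L(x_{t+1}-x_t),\qquad y_0=Lx_0\ne0 .$$
The characteristic polynomial is $\chi(z)=(z-\ell)^2+b(z-1)$. We have $\chi(1)=\gamma_2^2>0$ and $\chi(1-\varsigma)\le\gamma_2^2-b\varsigma<0$. So $\chi$ has two distinct real roots, one of which lies in $(1-\varsigma,1)$.

Finally, $x_1/x_0=\ell-b$ and $\chi(\ell-b)=-b\gamma_2\ne0$. Both roots therefore occur in $x_t$ with nonzero coefficients, which proves the claim. ∎
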